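# A Short Proof That Detecting the Order of Two Features Takes Logarithmically Many Threshold Gates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Legenstein and Maass proved that a feedforward circuit of threshold gates needs $\Omega(\log n)$ gates to decide whether, in an array of $n$ positions, a feature $a$ occurs to the left of a feature $b$. We give a short proof of their theorem. It replaces gate elimination and its case analysis by one pigeonhole step and a count of output changes along a single sequence of inputs. Like the original, it allows arbitrary depth and arbitrary real weights. It also raises the bound from $\lfloor \frac16\log_2 n\rfloor$ gates to more than $\frac12\log_2 n$.

## 1 Introduction

Recognizing a visual pattern involves deciding how its local features are arranged. An elementary task of this kind was proposed in (Legenstein and Maass, 2001). Each of $n\ge 2$ positions on a line has two detectors, whose outputs $a_i$ and $b_i$ report the features $a$ and $b$. One has to compute

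$$P^n_{LR}(a_1,\ldots,a_n,b_1,\ldots,b_n)=\begin{cases}1, & \text{if } a_i=b_j=1 \text{ for some } i<j,\\ 0, & \text{otherwise.}\end{cases}$$

A *feedforward threshold circuit* is a list of gates $g_1,\ldots,g_s$ with values in $\{0,1\}$, one of which is the output. Each gate may read all inputs and all earlier gates:

$$g_k=1 \iff L_k+\sum_{j<k}w_{kj}\,g_j\ \ge\ t_k, \qquad\text{where}\quad L_k=\sum_{i=1}^n (u_{ki}a_i+v_{ki}b_i). \tag{1}$$

The weights and thresholds are arbitrary real numbers, and a missing wire has weight $0$. All logarithms are to base 2.

Legenstein and Maass showed that $\Theta(\log n)$ threshold gates are necessary and sufficient for $P^n_{LR}$. They also bounded the wire length and area of their circuit, and showed that three gates suffice if two of them may be winner-take-all gates. The constructions are short, and the difficulty lies in the lower bound (their Theorem 2.2). Its proof removes one gate at a time. It uses three restriction properties of $P_{LR}$ and distinguishes four sign patterns of the weights, with further subcases. Each removal shrinks $n$ by a factor of up to 64.

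We know of no other proof of this logarithmic bound. Later work treats the energy of circuits for $P_{LR}$ (Suzuki et al., 2013), a two-dimensional version (Uchizawa et al., 2016), and string matching (Golovnev et al., 2019). The inputs with $b_i=1-a_i$ correspond to testing whether a bit string is ordered. In (van Doornmalen et al., 2026) Ramsey's theorem for hypergraphs is used to show that no constant number of halfspaces suffices for that test, but no logarithmic bound is given.

Theorem 2.1 recalls the known upper bound, so that both halves of the $\Theta(\log n)$ estimate are proved here. Our contribution is the proof of Theorem 2.2, which says that every feedforward threshold circuit for $P^n_{LR}$ has more than $\frac12\log n$ gates. That proof relies on no other result.

## 2 Pattern Detection in a Linear Array

The following statement and its construction are due to Legenstein and Maass.

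**Theorem 2.1.** *There is a feedforward threshold circuit of depth 2 with $2\lceil\log n\rceil+1$ gates that computes $P^n_{LR}$.*

**Proof:** Let $\alpha$ be the first position with feature $a$, or $n$ if there is none. Let $\beta$ be the last position with feature $b$, or $1$ if there is none. Then $P^n_{LR}=1$ exactly when $\beta-\alpha\ge1$. For any signs $\varepsilon_1,\ldots,\varepsilon_n\in\{-1,1\}$, the sum

$$\sum_{i=1}^{n-1}\varepsilon_i2^{n-i}a_i+\varepsilon_n$$

has sign $\varepsilon_\alpha$, because its first nonzero term outweighs all later terms together. So one gate can compute any Boolean function of $\alpha$, and by symmetry one gate can compute any Boolean function of $\beta$. The first layer computes the $\lceil\log n\rceil$ binary digits of each of $\alpha-1$ and $\beta-1$. The output gate tests $\beta-\alpha\ge1$, which is a linear inequality in these digits. ∎

We turn to the lower bound.

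**Theorem 2.2.** *If a feedforward circuit of $s$ threshold gates computes $P^n_{LR}$, then $s>\frac12\log n$. This holds for any depth and any real weights, even if the circuit has to be correct only on inputs in which no position carries both features.*

We construct a sequence of inputs along which $P^n_{LR}$ changes at every step, while all the linear forms $L_k$ move monotonically. Along such a sequence each gate can at most double the number of stretches on which the circuit's state is constant.

This way of counting changes along a chain goes back to the lower bound for negations in (Markov, 1958). For threshold circuits, the nearest relatives are the logarithmic bound for parity in (Wegener, 1991) and the count of gate patterns for parity in (Uchizawa and Takimoto, 2008). The idea of emptying positions to make signs agree is taken from Legenstein and Maass, who apply it to $u_{ki}$ and $v_{ki}$ separately, one gate at a time. Here it is applied once, for all gates together, to the differences $v_{ki}-u_{ki}$.

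**Proof:** Put $m=2^s$, which is even, and suppose that $n\ge m^2$. Define the *type* of position $i$ as the set

$$\{k : v_{ki}\ge u_{ki}\}\subseteq\{1,\ldots,s\}.$$

There are $m$ possible types, so some $m$ positions have the same type $T$. Set $a_i=b_i=0$ at all other positions. A word in $\{A,B\}^m$ now specifies an input: reading the chosen positions from left to right, $A$ stands for $(a_i,b_i)=(1,0)$ and $B$ for $(a_i,b_i)=(0,1)$. On this input $P^n_{LR}=1$ exactly when some $A$ precedes some $B$.

Start with $A^m$ and turn its letters into $B$ one at a time, in the order $2,1,4,3,\ldots,m,m-1$. For $m=4$ this gives

$$AAAA,\quad ABAA,\quad BBAA,\quad BBAB,\quad BBBB.$$

In general we obtain $m+1$ words $x_0,\ldots,x_m$, namely

$$x_{2r}=B^{2r}A^{m-2r},\qquad x_{2r+1}=B^{2r}\,AB\,A^{m-2r-2}.$$

Hence $P^n_{LR}$ takes the values $0,1,0,1,\ldots,0$ along this sequence.

Turning $A$ into $B$ at position $i$ adds $v_{ki}-u_{ki}$ to $L_k$. This amount is nonnegative at every step if $k\in T$, and negative at every step if $k\notin T$. Hence every $L_k$ is monotone along the sequence.

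We claim that for $k=0,\ldots,s$ the sequence can be cut into at most $2^k$ blocks of consecutive words such that $g_1,\ldots,g_k$ are constant on each block. For $k=0$ take a single block. On a block where $g_1,\ldots,g_{k-1}$ are constant, the sum that (1) compares with $t_k$ is $L_k$ plus a constant, so it is monotone. Thus $g_k$ changes at most once on that block. Cutting at these changes at most doubles the number of blocks, which proves the claim.

For $k=s$ we have $m+1$ words in at most $m$ blocks. So two consecutive words lie in the same block, and the circuit gives them the same output. But $P^n_{LR}$ differs on them, a contradiction. Therefore $n<m^2=4^s$. ∎

## 3 Discussion

The least number of gates in a feedforward threshold circuit for $P^n_{LR}$ lies between $\frac12\log n$ and $2\lceil\log n\rceil+1$. The two factors $2^s$ in the inequality $n<4^s$ have separate sources. One counts the directions in which the $s$ linear forms can move, and the other counts the blocks that $s$ gates can create once these directions are fixed. We do not know whether either factor can be saved, and we leave the best constant in front of $\log n$ undetermined.
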